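# A sharp smoothness threshold for parameter estimation in systems with nonlinear parametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear and monotonic parametrizations with bounded regressors, adaptation algorithms keep both the prediction error and the velocity of the estimate square integrable, even without excitation. We determine when this is possible with no structural assumption. Let $d$ parameters range over a cube, let the measurements be exact, and let the model be uniformly Hölder smooth of order $k\ge1$ in the parameters. A deterministic causal estimator with both properties for all such models exists if and only if $k\ge d-1$. More generally, for $p\ge1$ and large $T$ the minimax $L_p$ cost on $[0,T]$ has order $\max\{1,T^{1-p/p_*}\}$, where $p_*=1+(d-1)/k$. For $p>p_*$ we find, up to the endpoint, the exponents $q$ for which this cost is controlled by the $L_q$ cost of a disturbance. For $k>1$ the same robust estimator converges exponentially on exact, persistently exciting data. It yields asymptotic tracking by certainty-equivalence control for smooth plants with a relative-degree-one error whose boundedness implies that of the state. The estimators are hybrid, use growing memory, and are not claimed to be efficient.

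**Keywords:** nonlinear parametrization, parameter estimation, critical smoothness, persistent excitation, non-dominating control

## 1 Introduction

Much of adaptive control rests on one property of gradient estimators for linearly parameterized models: the prediction error and the velocity of the estimate, suitably normalized, belong to $L_2$ [3, 4]. This holds whether or not the signals are exciting, so it can be used inside a feedback loop.

One way to treat nonlinear parametrization is to look for structure that preserves this property. Tyukin, Prokhorov and van Leeuwen [1] did so for models that are monotonic in a linear functional of the parameters, and asked what restrictions on the model estimation really requires. Later results use monotonicity [5], separability [6] or weak convexity [7]. Convexity of the sets of consistent parameters plays a similar role in [13].

The other way is to admit general models and accept weaker conclusions. The min-max schemes of [8, 9] add a term that dominates the nonlinearity. Tyukin and van Leeuwen [2] proposed a square-integrable prediction error as a goal for non-dominating adaptation, and reached any prescribed positive accuracy by searching along a curve. Li [10] recently proved sublinear cumulative error for least squares with general Lipschitz models and random noise, with no bound on the motion of the estimate. In online regression, bounded cumulative loss is known for broad classes with exact data [11, 12], but the prediction need not come from a slowly moving parameter value. To our knowledge, the possibility of keeping both $L_2$ properties has remained undecided for general smooth models.

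We show that smoothness can replace structure, and we find how much is needed: $d-1$ derivatives for $d$ parameters. The threshold concerns the worst case over a smoothness class of order $k\ge1$, with exact data. Strictly above it, we also obtain robustness and exponential convergence under persistent excitation. For infinitely smooth plants with linear target dynamics, this removes the monotonicity, growth and realizability assumptions of [1].

Several tools are borrowed. Replacing a smooth function by Taylor polynomials on a grid, and then using semialgebraic geometry, is Yomdin's method [14]. Counting updates by a determinant is standard in online learning; see, for example, [15]. Search along curves appears in [2], and along space-filling curves in global optimization [16]. The closed-loop argument is a form of swapping [4], and the lower bounds use the familiar device of bump functions. The main new step is a search that moves the estimate only through connected sets where the data give no evidence of a large error.

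Section 2 states the problem and Section 3 gives the algorithms and theorems. Section 4 has two examples and Section 5 concludes. All proofs are in the Appendix.

## 2 Problem Formulation

As in [1], consider a plant
$$\dot x=F(x,\theta)+G(x)u,\qquad \theta\in\Theta=[0,1]^d,\tag{1}$$
with scalar input $u$ and a scalar error function $\psi(x,t)$. Any box of parameters can be rescaled to $\Theta$. Put $f(x,\vartheta,t)=L_{F(x,\vartheta)}\psi$. For $K>0$, the certainty-equivalence control
$$u=-(L_G\psi)^{-1}\big(f(x,\hat\theta,t)+K\psi+\partial_t\psi\big)\tag{2}$$
gives
$$\dot\psi=-K\psi+f(x,\theta,t)-f(x,\hat\theta,t).\tag{3}$$

We first study the estimation problem behind (3). One observes $x(t)$ and $y(t)=f(x(t),\theta,t)+w(t)$, where $w$ is a disturbance. The signal $x$ is arbitrary and may react to the estimate. For the plant, measuring $y$ would require $\dot\psi$; Theorem 3 avoids this. The data at time $t$ are the residual function
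$$g_t(\vartheta)=f(x(t),\vartheta,t)-y(t),\qquad \vartheta\in\Theta .$$
They are *exact* if $g_t(\theta)=0$ for all $t$.

For real $k\ge1$, let $m$ be the largest integer smaller than $k$, and put
$$[g]_k=\sup_{a\ne b}\frac{\|D^mg(a)-D^mg(b)\|}{|a-b|^{k-m}},\qquad \|g\|_k=\max\{\sup|g|,\ [g]_1,\ [g]_k\}.$$
Thus $[g]_1$ is the Lipschitz constant. For integer $k$, every $C^k$ function on $\Theta$ has finite norm.

**Assumption 1 (Smoothness in Parameters).** *The function $g_t(\vartheta)$ is jointly continuous, and $\|g_t\|_k\le1$ for all $t\ge0$.*

Any other known bound reduces to this one by division.

An *estimator* assigns to the data a locally absolutely continuous curve $\hat\theta:[0,\infty)\to\Theta$, whose restriction to $[0,t]$ is determined by the observations on $[0,t]$. Its cost is
$$J_p[t_1,t_2]=\int_{t_1}^{t_2}\Big(|g_t(\hat\theta(t))|^p+|\dot{\hat\theta}(t)|^p\Big)dt,\qquad p\ge1 .$$
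The velocity term is essential. Without it one could chase a zero of $g_t$ arbitrarily fast, which amounts to high-gain cancellation. The basic algorithm of [1] realizes $\dot{\hat\theta}=-\Gamma g_t(\hat\theta)\alpha$, and has $J_2[0,\infty)<\infty$ for monotonic models with bounded $\alpha$.

The next assumption is used only for parameter convergence.

**Assumption 2 (Persistent Excitation).** *The data are exact, and there are $L,\delta>0$ such that*
$$\int_t^{t+L}g_s(\vartheta)^2ds\ge\delta|\vartheta-\theta|^2\qquad\text{for all }t\ge0,\ \vartheta\in\Theta.\tag{4}$$

For linear models this is ordinary persistent excitation. It also follows from the hypotheses used for exponential convergence in [1, Theorem 2], and it is akin to the nonlinear conditions of [9, 2]. The window $L$ need not be short.

Our main question is for which $d$, $k$ and $p$ Assumption 1 alone allows a finite cost.

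## 3 Main Results

Constants $C,c>0$ depend only on $d,k,p,q$ unless stated otherwise. We use the following fact of semialgebraic geometry [14, Chapter 4].

**(G)** *If $R$ is a polynomial of degree at most $2m$ and $Q\subset\mathbb R^d$ is a closed cube of side $r$, then $Q\cap\{R\le1\}$ has at most $C$ connected components. Any two points of a component are joined within it by a curve of length at most $Cr$. Here $C$ depends only on $d$ and $m$.*

All our estimators are built on one **search**, which moves a point $\xi(t)$ from an arbitrary initial position. Its inputs are a target set $Z\subset\Theta$ and a number $q>0$. For $j\ge0$ put
$$r_j=2^{-j^2},\qquad \varepsilon_j=(\sqrt d\,r_j)^k,\qquad h_j=B^j\varepsilon_j,\qquad \tau_j=B^j\varepsilon_j^{-q},$$
where $B=B(d,k)\ge2$ is fixed in the Appendix.

A *level-$j$ cube* is a closed dyadic cube $Q\subset\Theta$ of side $r_j$. If $a$ is its center, let $\Phi_Q(\vartheta)\in\mathbb R^N$ list the monomials of degree at most $m$ in $(\vartheta-a)/r_j$. Write the degree-$m$ Taylor polynomial of $g_t$ at $a$ as $b_t^T\Phi_Q$.

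A *visit of level $j$* is specified by cubes $\Theta=Q_0\supset\dots\supset Q_j$ of levels $0,\dots,j$, positive definite matrices $A_1,\dots,A_j$, and a connected component of
$$S_j=\Big\{\vartheta\in Q_j:\ \sum_{i=1}^jR_i(\vartheta)\le1\Big\},\qquad R_i=\Phi_{Q_i}^TA_i\Phi_{Q_i}.\tag{5}$$
The search is the visit of level $0$, whose component is $\Theta$. A visit of level $j-1$ with component $\mathcal C$ proceeds as follows.

1. Keep $\xi$ at rest for time $\tau_{j-1}$.
2. Take in turn each level-$j$ cube $Q_j\subset Q_{j-1}$ that meets $Z$. Initialize $A_j=2^{-j-1}I/N$, and do the following.
   - (a) List the components of $S_j$ lying in $\mathcal C$. For each in turn, move to it inside $\mathcal C$ at speed $h_{j-1}$, along a curve given by (G), and perform its level-$j$ visit.
   - (b) If that visit is rejected, update $A_j$ by (6) below and restart (a). When all listed visits are complete, pass to the next cube.
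3. When no cubes remain, the visit is *complete*.

Each visit of level $j\ge1$ has its own timer. It runs on the set $E$ of those times during the visit, including its sub-visits, at which $|g_t(\xi(t))|>h_j$. When the timer reaches $\tau_j$, the visit is *rejected* and its sub-visits are abandoned. The update is
$$A_j\leftarrow A_j+\frac1{\tau_j}\int_E v_tv_t^T\,dt,\qquad v_t=\frac{b_t}{(b_t^TA_j^{-1}b_t)^{1/2}},\tag{6}$$
with $b_t$ taken for $Q_j$. If events coincide, the rejection of smallest level has priority. All other choices follow fixed rules. While a visit is in progress, $\xi$ stays in its component.

**Lemma 1 (Cost of the Search).** *Let the data be jointly continuous, with $|g_t|\le1$ and $[g_t]_k\le1$. Suppose that $Z$ meets at most $K_0\rho^{-s}$ dyadic cubes of each side $\rho$, and that $p\ge1$ satisfies*
$$s<\min\{1+k(p-1),\ k(p-q)\}.$$
*Then the search has bounded speed and finitely many events on bounded time intervals. Its total cost $J_p$ is at most $C(d,k,p,q,s,K_0)$. If it completes at time $T$, then $T\ge\tau_0$ and $\int_0^T|g_t(\theta)|^qdt>1$ for every $\theta\in Z$.*

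Put
$$p_*=1+\frac{d-1}{k}.$$
With $Z=\Theta$ and small $q$, Lemma 1 already gives finite cost on exact data for $p>p_*$. To reach $p_*$ itself, we sweep $\Theta$ along a Hilbert curve and call the search only on thin zero sets.

**Theorem 1 (Critical Smoothness).** *Let $k\ge1$ and $d\ge1$, and consider exact data satisfying Assumption 1.*

*P1) There is an estimator with bounded speed such that $J_{p_*}[0,\infty)\le C$ for all such data. It satisfies $J_p[0,T]\le C\max\{1,T^{1-p/p_*}\}$ for every $p\ge1$.*

*P2) There is a fixed model $f$ with the following property. For $1\le p<p_*$ and every estimator, some $\theta$ and some bounded Lipschitz signal $x$ produce such data with $J_p[0,\infty)=\infty$. For every sufficiently large $T$, some such pair gives $J_p[0,T]\ge cT^{1-p/p_*}$.*

*In particular, finite $J_2$ can be guaranteed on the whole class if and only if $k\ge d-1$. For $k<d-1$, the minimax value of $J_2[0,T]$ has order $T^{(d-1-k)/(d-1+k)}$.*

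The exponent has a simple source. Leaving a region of size $r$ on which the residual is $r^k$ costs about $r^{1+k(p-1)}$, and $\Theta$ contains about $r^{-d}$ such regions. The difficulty in P1 is that the residual between two nearby candidates may be far larger than $r^k$. The sets (5) let the estimate avoid crossing such places too often.

Now let $p>p_*$ and $0<q<p-d/k$. Choose $p'$ with $\max\{p_*,q+d/k\}<p'<p$. Run the search with $Z=\Theta$, restarting it from its current position whenever it completes, and set
$$\begin{aligned}
\dot z&=-z+|g_t(\xi)|^{p'}+|\dot\xi|^{p'}, & z(0)&=1,\\
\dot{\hat\theta}&=\Pi_t\big[\hat\theta-g_t(\hat\theta)\alpha(t)\big]-\hat\theta, & \hat\theta(0)&=\xi(0).
\end{aligned}\tag{7}$$
Here $\Pi_t$ is the Euclidean projection onto the box $\{\vartheta\in\Theta:|\vartheta-\xi(t)|_\infty\le z(t)^{1/p}\}$. We take $\alpha(t)=\nabla g_t(\xi(t))$ if $k>1$, and $\alpha=0$ if $k=1$. Thus (7) is a projected gradient law whose regressor and projection set come from the search.

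**Theorem 2 (Robustness and Exponential Convergence).** *Let Assumption 1 hold, $p>p_*$ and $0<q<p-d/k$. Estimator (7) has bounded speed and the following properties.*

*P3) For every $\theta\in\Theta$ and $0\le t_1\le t_2$,*
$$J_p[t_1,t_2]\le C\Big(1+\int_{t_1}^{t_2}|g_t(\theta)|^qdt\Big).\tag{8}$$

*P4) If $k>1$ and Assumption 2 holds, then $\hat\theta\to\theta$ exponentially. The guaranteed rate depends only on $L$ and $\delta$; the prefactor may depend on the data.*

*Conversely, if $q>p-d/k$, no estimator satisfies (8) for all data obeying Assumption 1, whatever the constant. For $q=p$, (8) is impossible even for one fixed model whose derivatives of every order are bounded.*

For the true parameter, $|g_t(\theta)|=|w(t)|$. So for models with bounded derivatives of all orders, $J_2$ can be controlled by the $L_q$ cost of the disturbance for any given $q<2$. The finite $L_2$ gain of the linear gradient algorithm [18] is in general out of reach.

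We return to the plant (1).

**Assumption 3 (Plant).** *The functions $F,G,\psi$ are infinitely smooth. For bounded $x$, the function $\psi$ and each of its derivatives are bounded uniformly in $t$. The quantity $|L_G\psi|$ is bounded away from zero. Along any solution, $x$ is bounded if $\psi$ is bounded.*

Take $k=3d$, $p=4/3$ and $q=1/2$, which satisfy the conditions of Theorem 2. Write
$$\mu_t(\vartheta)=f(x(t),\vartheta,t)-f(x(t),\theta,t).$$
Choose a continuous nondecreasing function $M\ge1$ such that $M(|x|)$ bounds both $\|\mu_t\|_k$ and $|\dot x|$ in (1), (2), for all $t$ and all $\theta,\hat\theta\in\Theta$. Define a gain $\lambda(x)$ and a filter indexed by $\vartheta\in\Theta$:
$$\begin{aligned}
\lambda(x)^{-1}&=\int_{|x|}^\infty\frac{e^{-\rho}\,d\rho}{4M(\rho)^2},\\
\partial_t\eta_t(\vartheta)&=-\lambda\,(\eta_t(\vartheta)-\psi)-K\psi+f(x,\vartheta,t)-f(x,\hat\theta,t),\qquad \eta_0\equiv\psi(x(0),0).
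\end{aligned}\tag{9}$$
Apply estimator (7) to the data $g=\sqrt\lambda\,(\eta-\psi)$, using $\tilde t=\int_0^t\lambda\,ds$ as its time. Only $x$ is measured, and nothing is added to the control (2).

**Theorem 3 (Closed Loop).** *Let Assumption 3 hold. For every $K>0$, $\theta\in\Theta$ and $x(0)$:*

*P5) The solution exists for all $t\ge0$, and $x$, $u$, $\lambda$ and $\dot{\hat\theta}$ are bounded.*

*P6) The signals $\psi$, $\dot\psi$, $\mu_t(\hat\theta)$ and $\dot{\hat\theta}$ belong to $L_2$, and the first three tend to zero.*

*P7) If $\mu_t$ satisfies (4), then $\hat\theta-\theta$ and $\psi$ tend to zero exponentially.*

Monotone decay of $|\hat\theta-\theta|$, which [1] obtains from monotonicity of the model, is not asserted.

## 4 Examples

*Example 1. Unknown spatial frequencies.* Consider
$$\dot x_1=x_2,\qquad \dot x_2=\sum_{i=1}^n a_i\sin(\omega_ix_1)+u .$$
The amplitudes lie in compact positive intervals, and the frequencies in disjoint compact positive intervals. In [1], the case of one unknown frequency is handled by steering the state into a region where the model is monotonic.

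Let $y_r$ be any reference that is bounded together with each of its derivatives, and put $\psi=(x_2-\dot y_r)+(x_1-y_r)$. Assumption 3 holds, so Theorem 3 gives $x_1-y_r\to0$.

If $y_r$ is also periodic and nonconstant, all $2n$ parameters converge exponentially, however long the period. Indeed, consider the functions $(f(x,\vartheta,t)-f(x,\theta,t))/|\vartheta-\theta|$, which depend only on $x_1$. Together with their limits as $\vartheta\to\theta$, they form a compact family of analytic functions. None vanishes identically, because the functions $\sin\omega x_1$ and $x_1\cos\omega x_1$, $\omega>0$, are linearly independent. Their squares therefore have integrals along a period of $y_r$ bounded below by a positive constant. Since $x_1-y_r\to0$, (4) holds for large $t$, and hence for all $t$ with a longer window.

*Example 2. Locating a source.* A sensor with gain $\beta\in[0,1]$, range $r\in(0,1]$ and position $a\in\Theta$ reads
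$$f(x,\theta)=\beta\,h(r)\,\phi\Big(\frac{\theta-a}{r}\Big),\qquad x=(\beta,r,a).\tag{10}$$
Here $h$ is continuous and $0<h(r)\le r^k$. The function $\phi$ is smooth, supported in the unit ball, and equal to a positive constant on the ball of radius $1/2$. It is scaled so that $\|f(x,\cdot)\|_k\le1$.

This model gives all our lower bounds. In three dimensions, with $k=1$ and $h(r)=r$, every estimator can be forced to pay $J_2[0,T]\ge cT^{1/3}$. With $k=2$ and $h(r)=r^2$, one estimator keeps $J_2[0,\infty)$ bounded for every continuous motion of the sensor.

## 5 Conclusion

For exact data and smoothness of order $k\ge1$, the two basic $L_2$ guarantees of adaptive estimation extend to all nonlinear parametrizations exactly when $k\ge d-1$. Strictly above this threshold they are compatible with robustness and, for $k>1$, with exponential convergence under (4).

The results concern what is possible. The constants are large, the search stores a stack of growing depth, and the filter (9) is function-valued. We have not settled the endpoint $q=p-d/k$, or whether a finite-dimensional estimator can attain the threshold.

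## 6 Appendix

**Proof of Lemma 1.** On a level-$j$ cube $Q$, Taylor's formula gives $|g_t-b_t^T\Phi_Q|\le\varepsilon_j$. Hence $|b_t|\le C$, by equivalence of norms on polynomials. Also $|\Phi_Q|^2\le N$ on $Q$. The functions $g_t$ lie in a compact subset of $C^m(\Theta)$, so $b_t$ is continuous in $t$.

*Number of updates.* For $t\in E$ we have $R_j(\xi)\le1$ and $|b_t^T\Phi_{Q_j}(\xi)|\ge h_j-\varepsilon_j\ge h_j/2$. By the Cauchy–Schwarz inequality,
$$(b_t^TA_j^{-1}b_t)^{1/2}\ge h_j/2.\tag{11}$$
So (6) is well defined and $|v_t|\le C/\varepsilon_j$. The increment $\Delta$ in (6) is positive semidefinite with $\operatorname{tr}(A_j^{-1}\Delta)=1$. Each update therefore at least doubles $\det A_j$. Comparing determinant and norm after $n$ updates from one initialization gives
$$2^{n/N}\le1+Cn\,2^j\varepsilon_j^{-2}.$$
Thus $n\le C_1j^2$, where $C_1=C_1(d,k)$ does not depend on $B$. Fix $B\ge2$ so that
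$$17C_1j^2B^{-j}\le2^{-j-1}\qquad\text{for all }j\ge1.\tag{12}$$

*Number of visits.* Let $\mathcal N_j$ count the level-$j$ visits, including those whose approach is interrupted. By (G), one visit of level $j-1$ starts at most $Cj^2$ of them in each subcube. Consequently
$$\mathcal N_j\le K_0\,r_j^{-s}\,C^j(j!)^2.$$
Level $j+1$ cannot be reached before time $\tau_j$, and $\tau_j\to\infty$. So bounded intervals contain finitely many events. The speed is at most $\sup_jh_j<\infty$.

*Cost.* Let $l$ be the deepest level in progress at time $t$, so that $|\dot\xi|\le h_l$. If $|g_t(\xi)|>h_l$, take the least $j$ with $|g_t(\xi)|>h_j$. Since $h_0\ge1$, we have $1\le j\le l$. The level-$j$ timer is then running, and $|g_t(\xi)|\le h_{j-1}$. In all cases the integrand of $J_p$ is at most
$$2h_l^p+\sum_{j=1}^lh_{j-1}^p\,\mathbf 1\{\text{the level-}j\text{ timer runs}\}.$$
The deepest level equals $l$ only during a level-$l$ rest or an approach to a level-$(l+1)$ visit. Such an approach takes time at most $Cr_l/h_l$. The total cost is therefore at most
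$$2\tau_0h_0^p+\sum_{j\ge1}\mathcal N_j\big(2\tau_jh_j^p+\tau_jh_{j-1}^p+Cr_{j-1}h_{j-1}^{p-1}\big).$$
The $j$th term is at most $K_0\,2^{-\nu j^2+O(j\log(j+1))}$, where $\nu=\min\{1+k(p-1),k(p-q)\}-s>0$. The series converges.

*Completion.* Suppose the search completes at time $T$, although $\int_0^T|g_t(\theta)|^qdt\le1$ for some $\theta\in Z$. We claim that $R_j(\theta)\le2^{-j}$ whenever $\theta\in Q_j$.

At initialization, $R_j(\theta)\le2^{-j-1}$. While $R_j(\theta)\le1$, Cauchy–Schwarz gives $|v_t^T\Phi_{Q_j}(\theta)|\le1$. If moreover $|g_t(\theta)|\le\varepsilon_j$, then (11) improves this bound to $4B^{-j}$. The remaining times have measure at most $\varepsilon_j^{-q}=B^{-j}\tau_j$. So an update increases $R_j(\theta)$ by at most $16B^{-2j}+B^{-j}\le17B^{-j}$. The claim follows by induction from (12). In particular, $\theta\in Q_j$ implies $\theta\in S_j$.

Now take a complete visit of level $j-1$ whose component contains $\theta$, and a subcube $Q_j$ containing $\theta$. In the last pass through step (a) for this cube, the component of $S_j$ containing $\theta$ was listed, and its visit was completed. Starting from level $0$, we obtain complete visits of every level before time $T$. This contradicts $\tau_j\to\infty$. Finally, $T\ge\tau_0$ by step 1. ∎

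**Lemma 2 (Thin Zero Sets).** *There are $\Lambda\ge2$ and $K_0$, depending only on $d,k$, with the following property. If $[g]_k\le1$ and $\max_\Theta|g|\ge\Lambda$, then the zero set of $g$ meets at most $K_0\rho^{-(d-1/k)}$ dyadic cubes of each side $\rho$.*

**Proof.** Let $P$ be the degree-$m$ Taylor polynomial of $g$ at the center of $\Theta$. Then $\max|P|\ge\Lambda-C$. Take $\Lambda$ large and divide $g$ and $P$ by $\max|P|$. Now $\max|P|=1$, the derivatives of $g-P$ of orders $0,\dots,m$ are bounded by $C/\Lambda$, and $[g]_1\le C$.

At each point, $|\partial_u^iP|\ge4c$ for some unit vector $u$ and some $0\le i\le m$. Otherwise Taylor's formula along segments would give $\max|P|<1$. The derivatives of $P$ are bounded, so $\Theta$ splits into at most $C$ cubes, on each of which one such derivative has modulus at least $2c$. For large $\Lambda$, we have $|\partial_u^ig|\ge c$ there.

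We use the sublevel estimate [17]: if $i\ge1$ and a $C^i$ function satisfies $|\varphi^{(i)}|\ge c$ on an interval, then $\{|\varphi|\le\epsilon\}$ has measure at most $C_i(\epsilon/c)^{1/i}$ in that interval. Apply it on lines parallel to $u$. Cubes with $i=0$ contribute nothing when $\epsilon<c$. Since $i<k$, we obtain
$$\operatorname{vol}\{|g|\le\epsilon\}\le C\epsilon^{1/k}\qquad(\epsilon>0).$$
A dyadic cube of side $\rho$ that meets the zero set lies in $\{|g|\le C\rho\}$. Comparing volumes proves the lemma. ∎

**Proof of Theorem 1.** *Property P1.* Let $\gamma:[0,1]\to\Theta$ be a Hilbert curve, which is onto and Hölder continuous with exponent $1/d$ [16]. Extend it as a constant beyond $1$. Choose $c_0>0$ such that $|\sigma-\sigma'|\le c_0r^d$ implies $|\gamma(\sigma)-\gamma(\sigma')|\le r/2$.

For $a\in\Theta$ and $r\le1$, let $Q(a,r)$ be the cube of side $r$ centered at $a$, shifted in each coordinate by the least amount that places it inside $\Theta$. These cubes increase with $r$. Each contains all points of $\Theta$ within distance $r/2$ of $a$.

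The estimator works in stages and keeps a pointer $\sigma$, initially $0$. A stage begins with $\hat\theta=a=\gamma(\sigma)$. Call a scale $r\in\{1,\frac12,\frac14,\dots\}$ *active* at time $t$ if
$$r\ge e^{-t}\qquad\text{and}\qquad\max_{Q(a,r)}|g_t|\ge\Lambda r^k .$$
The scale $1$ is never active. The estimate rests until the first time $t_0$ at which some scale is active. It then starts an *attempt* with the largest active scale $r$.

1. Rescale $Q(a,r)$ to the unit cube, use $r^{k-1}(t-t_0)$ as time, and divide the data by $\Lambda(2r)^k$. Run the search with $q=1/(2k^2)$ and target $Z=Q(a,r)\cap\{g_{t_0}=0\}$.
2. If the search completes, move straight to $\gamma(\sigma+c_0r^d)$ at speed $r^k$. On arrival, add $c_0r^d$ to $\sigma$ and begin the next stage.

If a larger scale becomes active during an attempt, drop the attempt. Start a new one from the current position, with the same $a$, a new $t_0$ and the largest active scale.

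The first activation times exist, because only finitely many scales are eligible on a bounded interval and activity is a closed condition. A stage has finitely many attempts, and a finished stage lasts at least $\tau_0$. So the estimator is defined for all time, and its speed is bounded.

During an attempt the scale $2r$ is inactive, so $|g_t|\le\Lambda(2r)^k$ on $Q(a,r)$. The rescaled data thus satisfy the bounds required in Lemma 1. Lemma 2, applied to the rescaled function $g_{t_0}/r^k$, gives the covering hypothesis with $s=d-1/k$. For $p=p_*$,
$$1+k(p-1)=d>s,\qquad k(p-q)=d+k-1-\frac1{2k}>s .$$
Hence the rescaled search costs at most $C$. In the original variables, residual and speed each gain a factor at most $Cr^k$, and time gains a factor $r^{1-k}$. The cost is therefore at most $Cr^{kp_*+1-k}=Cr^d$. The straight move stays in $Q(a,r)$ and obeys the same bound. Scales at least double from one attempt to the next, so all attempts of a stage cost at most $Cr^d$, where $r$ is the last scale used.

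Let $\gamma(\sigma_*)=\theta$ with $\sigma_*\in[0,1]$. Suppose a stage with $\sigma\le\sigma_*$ finishes. The data are exact, so Lemma 1 gives $\theta\notin Z$, and hence $\theta\notin Q(a,r)$. This cube contains $\gamma([\sigma,\sigma+c_0r^d])$, so $\sigma+c_0r^d<\sigma_*$. By induction, $\sum c_0r^d\le1$ over all finished stages. At most one stage is unfinished, so all attempts together cost at most $C$.

While the estimate waits for an attempt, the smallest eligible scale is inactive. Thus $|g_t(\hat\theta)|\le\Lambda(2e^{-t})^k$, which also contributes at most $C$. This proves the bound for $p_*$. For $p<p_*$ use Hölder's inequality, and for $p>p_*$ use boundedness of the residual and the speed.

*Property P2.* Use model (10) with $y\equiv0$. We build $x$ in consecutive *rounds*, each beginning and ending with $\beta=0$. For a round of radius $r$, put $h=h(r)$ and $D=r/h\ge1$. Let $a$ be the value of $\hat\theta$ at its start. By causality, $a$ is determined by the signal already built.

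The round has four parts of duration $D$. First move the sensor's range and position linearly to $(r,a)$. Then raise $\beta$ linearly to $1$, hold it there, and lower it linearly to $0$. The resulting signal is bounded and Lipschitz.

If $\hat\theta$ stays within $r/2$ of $a$, the third part costs at least $ch^pD$. Otherwise Hölder's inequality gives $\int|\dot{\hat\theta}|^p\ge(r/2)^p(4D)^{1-p}$. In either case,
$$J_p(\text{round})\ge c\,h^pD.\tag{13}$$
The data are exact for every $\theta$ outside the balls with the centers $a$ and radii $r$ of the rounds.

Take $h(r)=r^k$. Then $h^pD=r^\kappa$, where $\kappa=1+k(p-1)<d$. Give the $n$th round radius $\epsilon n^{-1/\kappa}$. For small $\epsilon$ the balls have total volume less than $1$, so a suitable $\theta\in\Theta$ exists. The sum of the costs (13) diverges.

For a finite horizon, take $r=(\epsilon/T)^{1/(d+k-1)}$. Perform $\lfloor T/(4D)\rfloor=\lfloor\epsilon r^{-d}/4\rfloor$ rounds of this radius, and then keep $\beta=0$. For small fixed $\epsilon$ the balls again fail to cover $\Theta$. For large $T$, the cost is at least $cTr^{kp}\ge c'T^{1-p/p_*}$, since $kp_*=d+k-1$. ∎

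**Proof of Theorem 2.** *Property P3.* Put $\omega=|g_t(\xi)|^{p'}+|\dot\xi|^{p'}$, which is bounded. Apply Lemma 1 with $s=d$ and exponent $p'$. The interval $[t_1,t_2]$ contains at most $\int_{t_1}^{t_2}|g_t(\theta)|^qdt$ complete searches and overlaps at most two others. Therefore
$$\int_{t_1}^{t_2}\omega\,dt\le C\Big(1+\int_{t_1}^{t_2}|g_t(\theta)|^qdt\Big).\tag{14}$$
The function $z$ is positive and bounded, and $\int_{t_1}^{t_2}z\le C+\int_{t_1}^{t_2}\omega$.

The vector field for $\hat\theta$ in (7) is continuous in $t$, Lipschitz in $\hat\theta$, and points from $\hat\theta$ to a point of $\Theta$. So the solution is unique, stays in $\Theta$, and has speed at most $\sqrt d$. The difference $v=\hat\theta-\xi$ satisfies
$$|\dot v+v|\le\sqrt d\,z^{1/p}+|\dot\xi| .$$
Young's convolution inequality gives $\int_{t_1}^{t_2}|v|^p\le C(1+\int_{t_1}^{t_2}\omega)$. Moreover,
$$|\dot{\hat\theta}|\le|v|+\sqrt d\,z^{1/p},\qquad |g_t(\hat\theta)|\le|g_t(\xi)|+|v| .$$
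Together with (14), these bounds prove (8).

*Property P4.* In this part constants may depend on $L,\delta$. Since $|g_s(\vartheta)|\le|\vartheta-\theta|$, (4) implies $\delta|\vartheta-\theta|\le\int_I|g_s(\vartheta)|ds$ on every interval $I$ of length $L$. Hence every absolutely continuous curve $\zeta$ in $\Theta$ satisfies
$$\delta\max_I|\zeta-\theta|\le\int_I\big(|g_s(\zeta(s))|+L|\dot\zeta(s)|\big)ds.\tag{15}$$
With $\zeta=\xi$ and $I=[t-L,t]$, Hölder's inequality gives $|\xi(t)-\theta|\le Cz(t)^{1/p'}$. By (14), $\omega\in L_1$, so $z\to0$. Because $p'<p$, the projection box contains $\theta$ for all large $t$. It shrinks to $\theta$, so both $\xi$ and $\hat\theta$ tend to $\theta$.

Put $\tilde\theta=\hat\theta-\theta$, $V=|\tilde\theta|^2$ and $e=g_t(\hat\theta)$. For large $t$ the projection fixes $\theta$, and hence $|\tilde\theta+\dot{\hat\theta}|\le|\tilde\theta-e\alpha|$. As $k>1$, the gradients $\nabla g_t$ are equicontinuous, so $\alpha^T\tilde\theta=e+o(1)|\tilde\theta|$. Using $|\alpha|\le1$ and $|e|\le|\tilde\theta|$, we get
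$$\dot V=|\tilde\theta+\dot{\hat\theta}|^2-V-|\dot{\hat\theta}|^2\le-e^2-|\dot{\hat\theta}|^2+o(1)V .$$
On $I=[t,t+L]$, (15) gives $\max_IV\le C_2\int_I(e^2+|\dot{\hat\theta}|^2)$ for some $C_2=C_2(L,\delta)\ge1$. Therefore
$$V(t+L)\le\Big(1-\frac1{2C_2}\Big)V(t)$$
for all large $t$, which proves P4.

*The converse.* In model (10), perform $n$ rounds of one radius $r$ with $y\equiv0$. The average over $\theta\in\Theta$ of $\int|g_t(\theta)|^qdt$ is at most $Cnr^dh^qD$. Choose $\theta$ at which this bound holds. Then (8) and (13) give
$$cnh^pD\le C(1+nr^dh^qD).$$
Letting $n\to\infty$ yields $h(r)^{p-q}\le Cr^d$ for all $r\in(0,1]$. For $h=r^k$ this fails as $r\to0$ whenever $q>p-d/k$. For $q=p$ it fails for every $h$, including $h=r^ke^{-1/r}$, for which (10) has bounded derivatives of every order. ∎

**Proof of Theorem 3.** Here constants may depend on the plant and the solution. Definition (9) gives $\lambda\ge4M(|x|)^2\ge1$ and $|\frac d{dt}\lambda^{-1}|\le1$, that is, $|\dot\lambda|\le\lambda^2$. By (3) and (9), the function $H_t=\eta_t-\psi$ satisfies
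$$\partial_tH_t=-\lambda H_t+\mu_t,\qquad H_0=0.\tag{16}$$
For $g=\sqrt\lambda H$ this becomes $\partial_tg=-\ell g+\sqrt\lambda\mu_t$, where
$$\ell=\lambda-\frac{\dot\lambda}{2\lambda}\ge\frac\lambda2\ge\|\sqrt\lambda\mu_t\|_k .$$
Variation of constants gives $\|g\|_k\le1$ and $g(\theta)=0$. So the data are exact and satisfy Assumption 1.

Between events of the search, $\xi$ is a prescribed Lipschitz function of $\tilde t$ with constant speed. The variables $(x,\eta,z,\hat\theta,\tilde t)$, with $\eta\in C^2(\Theta)$, then obey a locally Lipschitz differential equation. Thus there is a unique maximal solution. By causality, Theorem 2 applies on its interval of existence.

*Property P5.* In the time $\tilde t$ we have $J_{4/3}\le C$. The residual and the speed are bounded, so also $J_2\le C$. With $\nu(t)=H_t(\hat\theta(t))$, the latter bound reads
$$\int\big(\lambda^2\nu^2+\lambda^{-1}|\dot{\hat\theta}|^2\big)dt\le C .$$
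The signal $\chi=\psi+\nu=\eta_t(\hat\theta)$ satisfies
$$\dot\chi=-K\chi+(K-\lambda)\nu+\nabla H_t(\hat\theta)^T\dot{\hat\theta}.\tag{17}$$
Since $|\nabla H_t|\le\lambda^{-1/2}$, the forcing in (17) is in $L_2$, and $\chi$ is bounded. As $|\nu|\le1$, $\psi$ is bounded. By Assumption 3 so is $x$, and then so are $u$, $\lambda$ and $\dot{\hat\theta}$. On a finite interval, $\tilde t$ is bounded, there are finitely many events, $z$ stays away from zero, and all variables have bounded derivatives. Hence the solution is global.

*Property P6.* Since $\lambda$ is bounded above and below, $\nu$ and $\dot{\hat\theta}$ belong to $L_{4/3}\cap L_\infty$. By (17), so do $\chi$ and $\psi$. In particular they belong to $L_2$.

Put $e=\mu_t(\hat\theta)=-\dot\psi-K\psi$, and write $\dot e=a+b$ with
$$a=(\partial_t\mu_t)(\hat\theta),\qquad b=\nabla\mu_t(\hat\theta)^T\dot{\hat\theta}\in L_{4/3}\cap L_\infty .$$
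By (1) and (2), $a$ is a smooth function of $(x,\hat\theta,t)$ whose derivatives are bounded along the solution. Thus $a$ and $\dot a$ are bounded. Integrate by parts on $[0,T]$, with all norms taken on that interval:
$$\begin{aligned}
\|a\|_4^4&=[a^3e]_0^T-\int_0^T(3a^2\dot a\,e+a^3b)\le C\big(1+\|a\|_4^2\|e\|_2+\|a\|_4^3\big),\\
\|e\|_2^2&=-[e\psi]_0^T+\int_0^T(a+b-Ke)\psi\le C\big(1+\|a\|_4+\|e\|_2\big).
\end{aligned}$$
The second line uses $\psi\in L_{4/3}$. The first gives $\|a\|_4\le C(1+\|e\|_2^{1/2})$, and the second then bounds $\|e\|_2$ independently of $T$. So $e,\dot\psi\in L_2$. Both $\psi$ and $e$ are Lipschitz, so they tend to zero by Barbalat's lemma. Hence $\dot\psi\to0$ as well.

*Property P7.* Fix $\vartheta$ and put $v=|\vartheta-\theta|$. The quantities $\mu_t(\vartheta)$, $\partial_t\mu_t(\vartheta)$ and $H_t(\vartheta)$ are bounded by $Cv$, uniformly in $t$ and $\vartheta$. On an interval $I$ of length $nL$, (4), (16) and integration by parts give
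$$n\delta v^2\le\int_I\mu_t(\vartheta)\big(\partial_tH_t+\lambda H_t\big)(\vartheta)\,dt\le Cv^2+Cv\int_I|H_t(\vartheta)|\,dt .$$
For a sufficiently large fixed $n$, it follows that $\int_I|H_t(\vartheta)|dt\ge v$, and so $\int_IH_t(\vartheta)^2dt\ge v^2/(nL)$. Since $\lambda$ is bounded above and below, $g$ satisfies Assumption 2 in the time $\tilde t$. By P4, $\hat\theta\to\theta$ exponentially. Equation (3) then gives exponential decay of $\psi$. ∎
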